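\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Effective reduction for a stable signal in a one-dimensional random force field: the stall force and the breakdown of linear response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a particle on the line driven by symmetric $\alpha$-stable noise, $1<\alpha<2$, a constant force $F$ and a frozen random force. The random force is a sum of translated bumps forming a partition of unity, with bounded i.i.d.\ amplitudes that satisfy a Poincar\'e inequality and have finite Fisher information. It need not be small or symmetric. We prove that the velocity $v(F)$ vanishes at exactly one force $F_c$. For every other force we obtain an invariant density, a quenched stable limit in the moving frame, and an effective nonlocal Zakai equation in that frame. The mobility $v'(F_c)$ is positive if and only if $\alpha<3/2$. For $\alpha=3/2$ the response is reduced by at least the square root of a logarithm. For $\alpha>3/2$ it lies between the powers $(\alpha-1)/(2-\alpha)$ and $2\alpha-2$ of $|F-F_c|$.
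\end{abstract}

\section{Introduction}\label{s1}

In data assimilation one estimates a hidden state from noisy observations. The unnormalized conditional density of the state solves the Zakai equation \cite{BC}. When the state moves through a finely structured medium, one wants an effective equation in which the fine structure no longer appears. Imkeller \emph{et al.} \cite{INPY} justified such a reduction for slow-fast diffusions. Lin, Duan and Yang \cite{LDY} considered a one-dimensional signal with $\alpha$-stable noise and a large periodic drift. Their reduction uses the invariant density of the periodic cell, and assumes that the drift has mean zero against this density. We ask what happens when the medium is disordered and the drift is not centered.

Periodic homogenization of stable equations with drift is well understood through the work of Franke \cite{Fr}, Chen \emph{et al.} \cite{CCKW1}, and Kremp and Perkowski \cite{KP2}. For random media, Schwab \cite{Sch}, Kassmann \emph{et al.} \cite{KPZ}, Chen \emph{et al.} \cite{CCKW2} and Klimsiak \emph{et al.} \cite{KKM} treated operators without a drift term. Closest to our problem are the papers of Chen and Yin \cite{CY} and Chen, Wang and Yin \cite{CWY}, where the random drift is divergence free. Lebesgue measure is then invariant, and on the line such a drift is constant. Kremp and Perkowski \cite{KP1} constructed a stable analogue of the Brox diffusion and left its qualitative behavior for future research.

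For a general random drift the process is not reversible, even on the line, and no invariant density is known in advance. With nearest-neighbor steps or Brownian noise there are explicit formulas, and the velocity vanishes on a whole interval of biases \cite{So,KKS,KT}. Stable noise destroys these formulas. Fogedby \cite{F1,F2} predicted from a perturbative renormalization calculation that weak disorder is relevant below dimension $2\alpha-2$, which on the line means $\alpha>3/2$.

We prove two main theorems for the one-dimensional media of Subsection \ref{ss:ass}. These have bounded i.i.d.\ amplitudes with a regular density, of arbitrary size and with no symmetry. Theorem \ref{T1} shows that, for every $\alpha\in(1,2)$, the velocity vanishes at a single \emph{stall force} $F_c$. At every other force the particle homogenizes in the moving frame, also when $\alpha>3/2$. Theorem \ref{T2} shows that the index $3/2$ governs the effective velocity: the response to $F-F_c$ is linear exactly when $\alpha<3/2$. For $\alpha\ge3/2$ our upper and lower bounds on the response do not match, and we do not study fluctuations at $F=F_c$ itself.

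Our tool is the direction of the gradient of the Caffarelli--Silvestre extension \cite{CS} of the harmonic coordinate. This nonlocal analogue of the Pr\"ufer angle solves a closed elliptic conservation law. It obeys an $L^1$ comparison principle in the spirit of Kruzhkov \cite{Kr}, with constants independent of the drift. We combine it with ideas from other models: a finite-size criterion for ballisticity (compare \cite{Sz}), a differential inequality between response and variance (compare \cite{DRT}), the correlation length bound of Chayes \emph{et al.} \cite{CCFS}, and sensitivity estimates for correctors \cite{GO}.

Section \ref{s2} gives the assumptions and the two theorems. Section \ref{s3} introduces the angle for a periodic drift. Sections \ref{s4} and \ref{s5} prove Theorems \ref{T1} and \ref{T2}, and Section \ref{s6} derives the effective Zakai equation. Two analytic lemmas are proved in the appendices.

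\section{Statements of Main Results}\label{s2}

\subsection{Problem Statement}

Fix $\alpha\in(1,2)$ and put
\[
s=\alpha-1,\qquad \Lambda=(-\Delta)^{\alpha/2}.
\]
Let $L$ be the L\'evy process on $\R$ with generator $-\Lambda$. Its jump measure $\nu$ is a multiple of $|z|^{-1-\alpha}dz$. Given a force $F\in\R$ and a medium $\omega=(\omega_k)_{k\in\Z}$ independent of $L$, consider
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dL_t,\qquad b(x)=F+\sum_{k\in\Z}\omega_k\varphi(x-k).
\end{equation}
The rescaled process $X^\e_t=\e X_{t/\e^\alpha}$ solves the \textbf{heterogeneous system}
\begin{equation}\label{het}
dX^\e_t=\e^{1-\alpha}b(X_t^\e/\e)\,dt+dL^\e_t,
\end{equation}
where $L^\e$ has the law of $L$. This is the scaling used for periodic drifts in \cite{LDY}. We look for a velocity $v$ such that $X_t^\e-\e^{1-\alpha}vt$ is described by the \textbf{effective system} $X_0^\e+L_t^\e$, and we ask how $v$ depends on $F$.

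\subsection{Notation and Assumptions}\label{ss:ass}

We assume the following throughout.
\begin{itemize}
\item[(i)] $\varphi\in C_c^\infty(\R)$ is nonnegative and $\sum_k\varphi(x-k)=1$.
\item[(ii)] The $\omega_k$ are i.i.d. Their density $q$ has compact support, is absolutely continuous on $\R$, and satisfies $\int (q')^2/q<\infty$.
\item[(iii)] There is $C$ such that $\Var G(\omega_0)\le C\,\E G'(\omega_0)^2$ for all $G\in C^1(\R)$.
\end{itemize}
For example, $q(t)$ may be proportional to $(t-t_1)_+^{p_1}(t_2-t)_+^{p_2}$ with any $t_1<t_2$ and $p_1,p_2>1$.

The law of the medium is $\PP$, on $\Omega=I^\Z$ with $I$ a compact interval. The law of the noise is $\mathbf P$, or $\mathbf P_x$ when $X_0=x$. A field $g$ is \emph{stationary} if $g(x+1,\omega)=g(x,\tau\omega)$, where $(\tau\omega)_k=\omega_{k+1}$. We write $\av g=\E\int_0^1g\,dx$. The \emph{environment process} is $(\tau^{\lfloor X_t\rfloor}\omega,X_t-\lfloor X_t\rfloor)$, with values in $\Omega\times[0,1)$.

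Put $\partial_k=\partial/\partial\omega_k$ and $S=-q'/q$. For a bounded function $G$ that is Lipschitz in each variable and a finite $J\subset\Z$, integration by parts gives
\begin{equation}\label{ibp}
\E\sum_{k\in J}\partial_kG=\E\Big[G\sum_{k\in J}S(\omega_k)\Big]\le C|J|^{1/2}\|G\|_\infty .
\end{equation}
Positive constants $c,C$ may change from line to line. They may depend on $\alpha,\varphi,q$ and an upper bound for $|F|$.

\subsection{Main Result}

\begin{theorem}[Effective reduction away from one force]\label{T1}
Let $1<\alpha<2$ and assume (i)--(iii). There are $F_c\in\R$ and a deterministic nondecreasing function $v$, with $\operatorname{sign}v(F)=\operatorname{sign}(F-F_c)$, such that the following hold.
\begin{itemize}
\item[(a)] For every $F$ and $\PP$-a.e.\ $\omega$, $X_t/t\to v(F)$ in $\mathbf P_x$-probability.
\item[(b)] If $F\ne F_c$, then for $\PP$-a.e.\ $\omega$ and every $\eta>0$,
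\[
\lim_{T\to\infty}\ \sup_{|x|\le T}\ \mathbf P_x\Big(\sup_{t\le T}|X_t-x-v(F)t-L_t|>\eta T^{1/\alpha}\Big)=0 .
\]
\item[(c)] If $F\neq F_c$, there is a stationary field $m>0$ with $\av m=1$ such that $m\,dx\,d\PP$ is invariant and ergodic for the environment process. Moreover $v(F)=\av{bm}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Response at the stall force]\label{T2}
Assume (i)--(iii), and let $f=|F-F_c|>0$ be sufficiently small.
\begin{itemize}
\item[(a)] If $1<\alpha<3/2$, then $v'(F_c)$ exists and lies in $(0,1]$.
\item[(b)] If $\alpha=3/2$, then for every $\eta>0$ there is $c_\eta>0$ such that
\[
c_\eta f^{1+\eta}\le|v(F)|\le \frac{Cf}{\sqrt{\log(1/f)}} .
\]
\item[(c)] If $3/2<\alpha<2$, then
\[
c f^{(\alpha-1)/(2-\alpha)}\le|v(F)|\le Cf^{2\alpha-2}.
\]
\end{itemize}
In particular the mobility $v'(F_c)$ always exists, and it is positive if and only if $\alpha<3/2$.
\end{theorem}

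\begin{remark}
The condition $F=F_c$ is the counterpart of the centering condition in \cite{LDY}. Adding a constant $g\neq0$ to the drift of the centered system \eqref{het} gives it the long-time velocity $\e^{1-\alpha}v(F_c+\e^{\alpha-1}g)$. By Theorem \ref{T2}, this has a nonzero limit as $\e\to0$ exactly when $\alpha<3/2$.
\end{remark}

\section{Ideas of Proof in a Simplified Setting}\label{s3}

In this section $b$ is any smooth function of period $N$, and $[g]$ is the mean of $g$ over a period. The formulas obtained here are used in all later sections.

We recall the periodic theory \cite{Fr,CCKW1,KP2}. On the circle, the kernel of $\mathcal L_b=-\Lambda+b\partial_x$ consists of the constants. The kernel of its adjoint is spanned by a smooth $m_b>0$ with $[m_b]=1$. With $v_b=[bm_b]$, the cell problem
\begin{equation}\label{cell}
-\Lambda\chi+b(1+\chi')=v_b,\qquad[\chi]=0,
\end{equation}
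has a unique smooth periodic solution, which depends smoothly on $b$. Differentiating \eqref{cell} shows that $u:=1+\chi'$ equals $m_{-b}$, so $u>0$. Averaging \eqref{cell} gives $v_b=[bm_{-b}]=-v_{-b}$.

Let $\HH=\R\times(0,\infty)$, and let $P_y(x)$ be the probability density proportional to $(x^2+y^2)^{-(1+\alpha)/2}$. By \cite{CS}, $W=P_y*\chi$ solves $\Delta W=\frac syW_y$ in $\HH$, and $-y^{-s}W_y\to c_\alpha\Lambda\chi$ uniformly as $y\to0$, for a constant $c_\alpha>0$. The function
\[
U=x+W-c_\alpha v_b\,y^\alpha/\alpha
\]
solves the same equation, and $U_x=P_y*u>0$. Define periodic functions $R$ and $\theta=\theta_b\in(-\frac\pi2,\frac\pi2)$ by $U_x-iU_y=e^{R+i\theta}$. Then $R(x,0)=\log u(x)$. By \eqref{cell} and the exponential decay of $\nabla W$, we have, uniformly in $x$,
\begin{equation}\label{trace}
\lim_{y\to0}y^{-s}\theta_b=c_\alpha b,\qquad \lim_{y\to\infty}y^{-s}\tan\theta_b=c_\alpha v_b .
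\end{equation}
Divide the identity $(\partial_x+i\partial_y)(U_x-iU_y)=\frac syU_y$ by $e^{R+i\theta}$. Its real and imaginary parts are
\begin{equation}\label{CR}
R_x=\theta_y-\frac sy\sin\theta\cos\theta,\qquad R_y=-\theta_x+\frac sy\sin^2\theta .
\end{equation}
Eliminating $R$ gives a closed equation:
\begin{equation}\label{pde}
\dv\Big(\nabla\theta-\frac sy\Phi(\theta)\Big)=0,\qquad\Phi(\theta)=(\sin^2\theta,\ \sin\theta\cos\theta).
\end{equation}
Averaging the first equation in \eqref{CR} gives
\begin{equation}\label{avg}
y\,\partial_y[\theta]=s\,[\sin\theta\cos\theta].
\end{equation}

For constant $b$ we have $\theta_b=\arctan(c_\alpha by^s)$. So $\theta$ compares drift with noise at the length scale $y$, and it turns toward $\pm\pi/2$ at the scale $|v_b|^{-1/s}$. Our plan is to locate this scale in the random medium.

Call any smooth solution of \eqref{pde} on $\HH$ with values in $[-\frac\pi2,\frac\pi2]$ an \emph{angle}. The constants $\pm\frac\pi2$ are angles. Put $Q(x,y)=[x-y,x+y]\times[y/2,2y]$. Interior estimates \cite{GT} give
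\begin{equation}\label{grad}
|\nabla\theta(x,y)|\le Cy^{-1}\sup_{Q(x,y)}|\theta| .
\end{equation}
The vector $\Phi'(\theta)=(\sin2\theta,\cos2\theta)$ has length one. Hence the difference of two angles, or the derivative of a smooth family of angles, solves
\begin{equation}\label{lin}
\dv\Big(\nabla w-\frac syBw\Big)=0,\qquad |B|\le1,\quad|\nabla B|\le C/y .
\end{equation}
By Harnack's inequality \cite{GT}, there is $c_0\in(0,1)$ such that nonnegative solutions of \eqref{lin} satisfy
\begin{equation}\label{har}
c_0w(x,y)\le w\le c_0^{-1}w(x,y)\ \text{ on }Q(x,y),\qquad|\nabla w|\le Cw/y .
\end{equation}
Equations \eqref{pde} and \eqref{lin} are invariant under dilations and horizontal translations. The next two lemmas are proved in Appendices A and B.

\begin{lemma}[Comparison]\label{L1}
There are $\kappa\in(0,1)$ and $C$, depending only on $\alpha$, such that for any angles $\theta,\tilde\theta$, any $0<y_0\le y/8$ and any $0\le r_1<r_2\le\infty$,
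\[
\sup_{Q(0,y)}(\theta-\tilde\theta)\le Cy^{s-1}y_0^{-s}\int_{r_1\le|(x,y_0)|\le r_2}(\theta-\tilde\theta)_+(x,y_0)\,dx+C\Big(\frac{r_1}y\Big)^\kappa+C\Big(\frac y{r_2}\Big)^\kappa .
\]
\end{lemma}

\begin{lemma}[Sharp Harnack inequality]\label{L2}
For every $\eta>0$ there are $\delta>0$ and a compact $\mathcal K\subset\HH$ with the following property. If $w\ge0$ solves \eqref{lin} in $\HH$ and $|B-(0,1)|\le2\delta$ on $\mathcal K$, then $w(0,2)\ge2^{s-1-\eta}w(0,1)$.
\end{lemma}

Let $b,\tilde b$ be periodic, possibly with different periods. Letting $y_0\to0$ in Lemma \ref{L1} and using \eqref{trace}, we get
\begin{equation}\label{loc}
\sup_{Q(x,y)}(\theta_b-\theta_{\tilde b})\le Cy^{s-1}\int_{r_1\le|z-x|\le r_2}(b-\tilde b)_+\,dz+C\Big(\frac{r_1}y\Big)^\kappa+C\Big(\frac y{r_2}\Big)^\kappa .
\end{equation}
Thus $\theta_b$ is nondecreasing in $b$. Also, $\theta_b(x,y)$ depends only weakly on the drift at distances from $x$ much larger or much smaller than $y$. Comparison with constant drifts, \eqref{grad} and \eqref{CR} give
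\begin{equation}\label{small}
|\theta_b|\le c_\alpha\|b\|_\infty y^s,\qquad|\nabla R|\le C\min(\|b\|_\infty y^{s-1},\,y^{-1}).
\end{equation}

\section{Proof of Theorem \ref{T1}}\label{s4}

For large even $N$, let $\omega^N$ be the $N$-periodic sequence that agrees with $\omega$ on $[-N/2,N/2)$. Write $\theta_N,R_N,\chi_N,u_N,v_N$ for the objects of Section \ref{s3} in this medium. Their laws are invariant under integer translations.

By \eqref{loc}, $\theta_N$ converges locally uniformly in $\HH$, uniformly in $\omega$ and $F$, to a stationary angle $\theta$. This angle is defined for every $\omega\in\Omega$, is continuous in $(\omega,F)$, satisfies \eqref{loc}, and equals the periodic angle when $\omega$ is periodic. Put
\[
\bar\theta(y)=\bar\theta(y,F)=\av{\theta(\cdot,y)},\qquad V(y)=\av{(\theta(\cdot,y)-\bar\theta(y))^2},\qquad\psi=\frac\pi2-\theta,\qquad\bar\psi=\frac\pi2-\bar\theta .
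\]
Passing to the limit in \eqref{avg} gives $y\bar\theta'=s\av{\sin\theta\cos\theta}$, where the prime is $\partial_y$. Hence
\begin{gather}
\big|y\bar\theta'-\tfrac s2\sin2\bar\theta\big|\le sV,\label{ode}\\
0\le(y^s\bar\psi)'=sy^{s-1}\av{\psi-\sin\psi\cos\psi}\le y^{s-1}\av{\psi^3}.\label{ode2}
\end{gather}
The reflection $b\mapsto-b(-\,\cdot)$ preserves (i)--(iii) and sends $\theta(x,y)$ to $-\theta(-x,y)$. So it suffices to treat motion to the right.

\subsection{Sensitivity to the Medium}

Let $w_k=\partial_k\theta_N$ for $k\in[-N/2,N/2)$. It is a nonnegative solution of \eqref{lin} with $B=\Phi'(\theta_N)$, and $\partial_F\theta_N=\sum_kw_k$ by (i). Define
\[
a_k(y)=y^{-s}\int_0^Nw_k(x,y)\,dx,\qquad\mu_N(y)=\E a_0(y)=y^{-s}\Big\langle\sum_kw_k(\cdot,y)\Big\rangle .
\]
For a function $a$ of $y$, write $\tilde a(y)=(1-s)y^{s-1}\int_0^yt^{-s}a(t)\,dt$.

\begin{lemma}\label{L3}
The following hold for large $N$.
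\begin{itemize}
\item[(a)] $a_k(0+)=c_\alpha$ and $ya_k'=-2sy^{-s}\int_0^Nw_k\sin^2\theta_N\,dx$. Moreover $c\min(1,y^{-2s})\le a_k\le c_\alpha$, and $w_k\le Cy^{s-1}$ for $y\le N$.
\item[(b)] If $\max(y,C)\le r\le N/4$, then
\[
y^{-s}\int_{r\le|x-k|\le N/2}w_k(x,y)\,dx\le C(y/r)^{1-s}\tilde a_k(y),\qquad
y^{-s}\Big\langle\sum_{|k|>r+1}w_k\Big\rangle\le C(y/r)^{1-s}\tilde\mu_N(y).
\]
\item[(c)] $w_k(k,1)\ge c$.
\item[(d)] $\mu_N(y)$ converges to a function $\mu(y,F)$ that is continuous in $F$, and $\partial_F\bar\theta=y^s\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $(\chi_N,v_N)$ is smooth in $\omega_k$, we may differentiate the first limit in \eqref{trace}. So $y^{-s}w_k$ tends uniformly to the periodization of $c_\alpha\varphi(\cdot-k)$, and $\int\varphi=1$. Differentiating \eqref{avg} gives the identity for $a_k'$. The bounds on $a_k$ follow because $\sin^2\theta_N\le\min(1,Cy^{2s})$. The bound on $w_k$ follows from \eqref{har}.

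(b) Take a periodic cutoff $0\le\zeta\le1$ that vanishes for $|x-k|\le r/2$ and equals $1$ for $r\le|x-k|\le N/2$, with $|\zeta'|\le C/r$ and $|\zeta''|\le C/r^2$. Integrating over a period at height $t$, put
\[
D(t)=\int\zeta w_k\,dx,\qquad j(t)=D'(t)-\frac st\int\zeta w_k\cos2\theta_N\,dx .
\]
Equation \eqref{lin} gives $j'=-\int(\zeta''+\frac st\zeta'\sin2\theta_N)w_k\,dx$. Thus $|j'(t)|\le Cr^{-1}t^{s-1}a_k(t)$ for $t\le r$. Also $|j(r)|\le Cr^{s-1}a_k(r)$ by \eqref{har}. As $a_k$ is nonincreasing, $|j(t)|\le Cr^{s-1}a_k(t)$ for $t\le r$. Now $(t^{-s}D)'\le t^{-s}j$, and $t^{-s}D(t)\to0$ as $t\to0$. Integration over $(0,y)$ gives the first bound. The second follows by translation invariance.

(c) Use (a) and (b) with $y=1$ and a large fixed $r$, and then \eqref{har}.

(d) By (b) and \eqref{ibp}, $\mu_N(y)=y^{-s}\av{\theta_N\sum_{|k|\le r+1}S(\omega_k)}+O((y/r)^{1-s})$. So $\mu_N(y)$ converges locally uniformly in $F$. Since $\partial_F\av{\theta_N}=y^s\mu_N$, the claim follows.
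\end{proof}

\subsection{A Finite-Size Criterion}

Fix $M$ so large that $CM^{-\kappa}\le\frac18$ for the constant of Lemma \ref{L1}. By \eqref{loc} we may also require that, for $y\ge1$, two media agreeing on $[x-My,x+My]$ have angles differing by at most $\frac18$ on $Q(x,y)$.

For $x\in\Z$ and $y\ge1$, call $(x,y)$ \emph{bad} if $\sup_{Q(x,y)}\psi>\frac12$ for some medium that agrees with $\omega$ on $[x-My,x+My]$. This event depends only on the variables in that interval. Let $p(y)$ be its probability.

\begin{lemma}\label{L4}
There are $\delta_0\in(0,\frac14)$ and $K\ge8$ with the following property. Suppose $\bar\psi(\xi)\le\delta_0$ for some $\xi\ge1$. Then $p(K^n\xi)\le e^{-2^n}$ for all $n\ge0$. Moreover $y^s\bar\psi(y)$ increases to a limit $1/(c_\alpha v)$ with $v\in(0,\infty)$, and
\begin{equation}\label{vrate}
0\le\frac1{c_\alpha v}-y^s\bar\psi(y)\le C\xi^s(\xi/y)^{s/2}\qquad(y\ge\xi).
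\end{equation}
In particular $v\ge c\xi^{-s}$.
\end{lemma}

\begin{proof}
If $(0,y)$ is bad, then $\sup_{Q(0,y)}\psi>\frac38$ for $\omega$ itself. As $\psi$ is a nonnegative difference of angles, \eqref{har} gives $p(y)\le C\bar\psi(y)$.

Let $\psi^y(t)=\arctan((y/t)^s\tan\frac12)$. Then $\frac\pi2-\psi^y$ is an angle independent of $x$, and $\psi^y(y)=\frac12$.

Consider the points $x\in\lfloor y\rfloor\Z$ with $|x|\le(MK+1)y$. Suppose that those with $(x,y)$ bad are all within distance $2My$ of each other. Then $\psi(\cdot,y)\le\frac12$ on $[-MKy,MKy]$, outside a set of length at most $(2M+2)y$. Apply Lemma \ref{L1} to $\psi-\psi^y$ at scale $Ky$, with $y_0=y$, $r_1=0$ and $r_2=MKy$. It gives
\[
\sup_{Q(0,Ky)}\psi\le CK^{-s}+CMK^{s-1}+\tfrac18\le\tfrac38
\]
for a large fixed $K$. So $(0,Ky)$ is not bad. Bad events at distance more than $2My$ are independent, and therefore $p(Ky)\le C_1p(y)^2$ with $C_1\ge1$. Choose $\delta_0$ so that $C_1p(\xi)\le e^{-1}$. Iteration gives the bound on $p$.

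Next let $y=\lambda\xi$ with $\lambda\ge64$. Take $\ell=K^n\xi$ with $K^n\le\sqrt\lambda<K^{n+1}$, and $r_2=\lambda^{1/\kappa}y$. Outside an event of probability at most $C\lambda^{1+1/\kappa}e^{-2^n}$, we have $\psi(\cdot,\ell)\le\frac12$ on $[-r_2,r_2]$. Comparison with $\psi^\ell$ then gives $\psi\le C\lambda^{-s/2}$ on $Q(0,y)$. Since $2^n\ge\lambda^c/2$, we get $\av{\psi(\cdot,y)^3}\le C\lambda^{-3s/2}$, and this extends to all $\lambda\ge1$. Integrating \eqref{ode2} proves \eqref{vrate}. The limit is positive because $\theta\le\arctan(c_\alpha\|b\|_\infty y^s)<\pi/2$.
\end{proof}

We take the same $\delta_0$ for the reflected medium.

\subsection{Uniqueness of the Stall Force}

Define the crossover scale
\[
\xi(F)=\inf\{y\ge1:\ |\bar\theta(y,F)|>\pi/2-\delta_0\}\in[1,\infty].
\]

\begin{lemma}\label{L5}
Let $0<\eta<s/2$ and $\rho=\min(1-s,s-2\eta)$. Then $\partial_F\bar\theta(y,F)\ge c_\eta y^\rho$ whenever $1\le y<\xi(F)$.
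\end{lemma}

\begin{proof}
Take $\delta,\mathcal K$ from Lemma \ref{L2}. Let $a\in(0,\delta_0)$ be a small number, fixed in Step 3. By \eqref{grad} there is $y_0=y_0(a)\ge1$ such that $\theta(\cdot,t)$ varies by at most $a/4$ on $[0,1]$ when $t\ge y_0$. For $y\le y_0$ the claim follows from Lemma \ref{L3}(a). Otherwise let $y_1$ be the largest $t\in[y_0,y]$ with $V(t)\ge a^2$, and put $y_1=y_0$ if there is none.

\emph{Step 1: the angle is small above $y_1$.} On $(y_1,y]$ we have $V<a^2$ and $|\bar\theta|\le\frac\pi2-\delta_0$. Wherever $|\bar\theta(t)|\ge a$ in this interval, \eqref{ode} gives
\[
t|\bar\theta|'\ge s(\tfrac12\sin2a-a^2)\ge sa/4 .
\]
Such growth cannot continue over a ratio of scales $A=e^{8/(sa)}$. Hence
\begin{equation}\label{quiet}
\av{\theta(\cdot,t)^2}\le2a^2\qquad(y_1<t\le y/A).
\end{equation}

\emph{Step 2: the response at scale $y_1$.} For $j\in\Z$ with $|j|\le y$, let $J=\Z\cap[j-M_1y_1,j+M_1y_1]$ and $w_J=\sum_{k\in J}w_k$. Let $\E_J$ denote integration over $(\omega_k)_{k\in J}$. We claim that for $M_1=M_1(a)$ large, $N$ large, and every value of the other variables,
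\begin{equation}\label{seed}
\E_Jw_J(j,y_1)\ge c(a)\,y_1^{1-s}.
\end{equation}
If $y_1=y_0$, this follows from Lemma \ref{L3}(c) and \eqref{har}. Otherwise $V(y_1)\ge a^2$, so $\theta(j,y_1)$ has standard deviation at least $3a/4$. Choose $M_1$ so that changes outside $J$ alter it by at most $a/4$. The tensorized Poincar\'e inequality and Lemma \ref{L3}(a) then give
\[
a^2/4\le\Var_J\theta_N(j,y_1)\le C\,\E_J\sum_{k\in J}w_k(j,y_1)^2\le Cy_1^{s-1}\E_Jw_J(j,y_1).
\]

\emph{Step 3: from $y_1$ to $y$.} Let $2^ny_1\le y<2^{n+1}y_1$. Call $i\in\{0,\dots,n-1\}$ \emph{rough} if, for some choice of $(\omega_k)_{k\in J}$, we have $|\theta_N|>\delta$ somewhere on $\mathcal K_i=(j,0)+2^iy_1\mathcal K$. The number $Z$ of rough indices does not depend on $(\omega_k)_{k\in J}$.

All these choices give angles between the two angles obtained from the smallest and the largest amplitudes. Apply \eqref{loc} and \eqref{har} to the difference of these two. For $i\ge i_0(a)$ and large $N$, every choice then gives an angle within $\delta/2$ of $\theta$ on $\mathcal K_i$. If such an $i$ is rough, \eqref{grad} shows that $|\theta|>\delta/4$ on a disc of radius $c2^iy_1$ centered in $\mathcal K_i$. After increasing $i_0$, \eqref{quiet} and Markov's inequality give
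\[
\PP(i\text{ is rough})\le C_2a^2\qquad(i_0\le i\le n-i_0),
\]
where $C_2$ does not depend on $a$. Fix $a$ so that $c_0^{C_2a^2}\ge2^{-\eta}$. Jensen's inequality gives $\E c_0^Z\ge c2^{-\eta n}$.

Use Lemma \ref{L2} at the indices that are not rough, and \eqref{har} at the others. For $x\in[0,1]$ this gives
\[
w_J(x,y)\ge c\,2^{n(s-1-\eta)}c_0^Z\,w_J(j,y_1).
\]
By \eqref{seed}, $\E w_J(x,y)\ge c(y/y_1)^{s-1-2\eta}y_1^{1-s}$. There are at least $cy/y_1$ disjoint blocks $J$ with $|j|\le y$. Summing over them gives
\[
y^s\mu_N(y)\ge c(y/y_1)^{s-2\eta}y_1^{1-s}\ge cy^\rho .
\]
Let $N\to\infty$ and use Lemma \ref{L3}(d).
\end{proof}

The two sets $\{F:\pm\bar\theta(y,F)>\frac\pi2-\delta_0\text{ for some }y\ge1\}$ are open. They are nonempty by comparison with constant drifts. They are disjoint because, by Lemma \ref{L4}, $\bar\theta\to\pm\frac\pi2$ on them. Hence there is $F_c$ with $\xi(F_c)=\infty$.

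Let $F_c<F\le F_c+1$ and $1\le y<\xi(F)$. By monotonicity, $\xi(F')\ge\xi(F)$ for $F'\in[F_c,F]$. Integrating Lemma \ref{L5} over this interval gives $\pi\ge c_\eta(F-F_c)y^\rho$. So $\xi(F)\le C_\eta(F-F_c)^{-1/\rho}$. Since $\bar\theta(\cdot,F)\ge\bar\theta(\cdot,F_c)$, it is the upper threshold that is crossed.

Thus Lemma \ref{L4} applies to these $F$, and by monotonicity to every $F>F_c$. It defines $v(F)>0$, and
\begin{equation}\label{lower}
v(F)\ge c_\eta(F-F_c)^{s/\rho}\qquad(F_c<F\le F_c+1).
\end{equation}
Reflection defines $v(F)<0$ for $F<F_c$, and we put $v(F_c)=0$. For each $y\ge1$,
\[
\liminf_{F\downarrow F_c}\frac1{c_\alpha v(F)}\ge y^s\bar\psi(y,F_c)\ge\delta_0y^s .
\]
Together with its reflection, this shows that $v$ is continuous at $F_c$.

\subsection{Identification of the Limit Law}

For the rest of this section fix $F>F_c$, write $\xi=\xi(F)$ and $v=v(F)$, and let constants depend on $F$.

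\begin{lemma}\label{L6}
For large $N$, with probability at least $1-CN^{-c}$,
\[
|v_N-v|\le N^{-c},\qquad\|u_N\|_\infty\le(\log N)^C .
\]
Also $\E|\chi_N(j+n)-\chi_N(j)|^2\le n(\log N)^C$ for all integers $j$ and $1\le n\le N$.
\end{lemma}

\begin{proof}
Let $\ell=K^i\xi$, where $i$ is the least integer with $2^i\ge(\log N)^2$. Then $\ell\le(\log N)^C$. Let $G$ be the event that no $(x,\ell)$ is bad for $\omega^N$. By Lemma \ref{L4}, $\PP(G^c)\le Ne^{-(\log N)^2}$. On $G$, Lemma \ref{L1} gives
\begin{equation}\label{good}
\psi_N:=\tfrac\pi2-\theta_N\le\psi^\ell(y)\le\min\big(\tfrac12,(\ell/y)^s\big)\qquad(y\ge8\ell).
\end{equation}

\emph{Velocity.} On $G$ we have $v_N>0$ and $y^s[\psi_N]\to1/(c_\alpha v_N)$, by \eqref{trace}. By \eqref{avg}, relation \eqref{ode2} also holds for period means. So on $G$,
\[
\big|y^s[\psi_N](y)-1/(c_\alpha v_N)\big|\le C\ell^{3s}y^{-2s}\qquad(y\ge8\ell).
\]
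By \eqref{loc}, $\psi_N(x,y)$ is within $C(y/r)^\kappa$ of a function of the variables at distance at most $r$ from $x$. Hence, for $y\le r\le N/4$,
\[
\big\|[\psi_N](y)-\bar\psi(y)\big\|_{L^2(\PP)}\le C(y/r)^\kappa+C(r/N)^{1/2}.
\]
Take $r=N^{1/2}$ and $y=N^{\kappa/8}$. These bounds, \eqref{vrate} and Chebyshev's inequality give the estimate for $v_N$.

\emph{Size of $u_N$.} Recall that $\log u_N=R_N(\cdot,0)$ and $[u_N]=1$. Join two boundary points by going up to height $N$, across, and down. By \eqref{small}, the oscillation of $\log u_N$ is at most $C\log N$, so $u_N\le N^C$ always. By \eqref{CR} and \eqref{har},
\begin{equation}\label{Ry}
|\partial_yR_N-s/y|\le C\psi_N/y .
\end{equation}
On $G$, \eqref{good} therefore improves the oscillation bound to $C\log\ell$. This gives $u_N\le(\log N)^C$.

\emph{Corrector.} Differentiating \eqref{CR} gives $|\nabla\partial_kR_N|\le Cw_k/y$. Integrate along the same kind of path, from $(0,N)$ to $(x,0)$. We find $\partial_k\log u_N=\partial_kR_N(0,N)+e_k$, where
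\[
\|e_k\|_{L^1(0,N)}\le C\int_0^Ny^sa_k(y)\,\frac{dy}y+CN^sa_k(N).
\]
The right side is at most $CN^s$. On $G$ we have $\cos2\theta_N\le0$ for $y\ge8\ell$, so $y^sa_k$ is nonincreasing there by Lemma \ref{L3}(a). The right side is then at most $C\ell^s\log N$.

Since $[\partial_ku_N]=0$, we have $\|\partial_ku_N\|_{L^1}\le2\|u_N\|_\infty\|e_k\|_{L^1}$. It follows that $\E\|\partial_ku_N\|_{L^1}^2\le(\log N)^C$. The variable $\int_0^n(u_N-1)\,dx$ has mean zero. By (iii) and translation invariance, its variance is at most
\[
C\sum_k\E\Big[\|\partial_ku_N\|_{L^1}\int_0^n|\partial_ku_N|\,dx\Big]=Cn\,\E\|\partial_0u_N\|_{L^1}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a) and (b)]
It suffices to consider dyadic $T$. Take $N=T^k$ with a large fixed integer $k$, and fix a small $\gamma>0$. Let $b_0$ be a deterministic bound for $|b|$. Splitting intervals into dyadic ones, Lemma \ref{L6} gives $\E\max_{|j|\le n}|\chi_N(j)-\chi_N(0)|^2\le n(\log N)^C$ for $n\le N$. By the Borel--Cantelli lemma, almost surely, for all large dyadic $T$,
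\[
|v_N-v|\le T^{-1},\qquad\|\chi_N'\|_\infty\le T^\gamma,\qquad\sup_{|x|\le(3+b_0)T}|\chi_N(x)-\chi_N(0)|\le T^{1/2+\gamma}.
\]

Start from $|x|\le T$, and stop at time $T$ or when $|L|$ exceeds $T$. The second alternative has probability $o(1)$. Before stopping, $|X|\le(2+b_0)T$, so $X$ sees the same drift as in the periodic medium. Let $\widetilde{\mathsf N}$ be the compensated jump measure of $L$. It\^o's formula and \eqref{cell} give
\[
X_t-x-v_Nt-L_t=\chi_N(x)-\chi_N(X_t)+\int_0^t\!\!\int\big(\chi_N(X_{r-}+z)-\chi_N(X_{r-})\big)\,\widetilde{\mathsf N}(dr,dz).
\]
The part of the stopped martingale with $|z|\le T$ has second moment at most
\[
CT\int\min(T^\gamma|z|,T^{1/2+\gamma})^2\,\nu(dz)\le CT^{2(1-\alpha/4+\gamma)} .
\]
The part with $|z|>T$ has expected total variation at most $CT^{2-\alpha+\gamma}$. Each of $\frac12$, $1-\frac\alpha4$ and $2-\alpha$ is smaller than $1/\alpha$. For small $\gamma$, Doob's inequality proves (b), and hence (a) for $F\ne F_c$.

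Finally, $X-L$ solves a scalar ordinary differential equation, so $X_t$ is nondecreasing in $F$. Thus $v$ is nondecreasing, and its continuity at $F_c$ gives (a) for $F=F_c$.
\end{proof}

\subsection{The Invariant Density}

\begin{proof}[Proof of Theorem \ref{T1}(c)]
In this proof $\theta,\theta_N,R_N,u_N$ refer to the drift $-b$, and $\psi=\frac\pi2+\theta$. So $u_N$ is the invariant density of the periodized drift $b$.

The periodic velocity for $-b$ is $-v_N$. When $v_N>0$, \eqref{avg} and \eqref{trace} show that $y^s[\frac\pi2+\theta_N]$ increases to $1/(c_\alpha v_N)$. By Lemma \ref{L6}, $\av{\psi(\cdot,y)}\le y^{-s}/(c_\alpha v)$. By \eqref{har} and Fatou's lemma, almost surely
\[
\int_1^\infty\psi(0,y)\frac{dy}y<\infty,\qquad\liminf_{y\to\infty}y^s\psi(0,y)<\infty .
\]

Because $\theta$ solves \eqref{pde}, the system \eqref{CR} defines $R$ up to a constant. As in \eqref{Ry}, $R(0,y)-s\log y$ converges, and we choose the constant so that the limit is zero. Since $|R_x|\le C/y$, the limit is zero for every $x$, and $R$ is stationary. By \eqref{small}, $R_N-R_N(0,1)\to R-R(0,1)$ locally uniformly up to $y=0$.

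Put $m=e^{R(\cdot,0)}$ and $\lambda_N=e^{R(0,1)-R_N(0,1)}$. Then $\lambda_Nu_N\to m$ locally uniformly. Since $P_y*u_N=e^{R_N}\cos\theta_N$, Fatou's lemma gives
\[
P_y*m(0)\le e^{R(0,y)}\cos\theta(0,y)\le(1+o(1))\,y^s\psi(0,y).
\]
The ergodic theorem now forces $\av m<\infty$, and we normalize $\av m=1$.

The measure $u_N\,dx$ is invariant for the periodized process on $\R$. By Fatou's lemma, $m\,dx$ is subinvariant for $X$. By stationarity, $\mathbb Q=m\,dx\,d\PP$ is subinvariant for the environment process. Being a probability measure, it is invariant.

For a bounded drift, the transition density of \eqref{sde} is comparable to that of $L$ on bounded time intervals, with constants depending on the drift only through $\|b\|_\infty$ \cite{BJ}. In particular it is positive. An invariant set is therefore, up to a null set, a $\tau$-invariant event of $\omega$ alone. So $\mathbb Q$ is ergodic, and the ergodic theorem gives $v=\av{bm}$.
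\end{proof}

\section{Proof of Theorem \ref{T2}}\label{s5}

By reflection we take $F=F_c+f$. The lower bounds in (b) and (c) are \eqref{lower}. Indeed, $\rho=\frac12-2\eta$ when $s=\frac12$, and $\rho=1-s$ when $s>\frac12$ and $\eta$ is small.

For the upper bounds, define $y_f$ by $c_\alpha v(F)y_f^s=2/\delta_0$. Then $y_f\to\infty$ as $f\to0$. Lemma \ref{L4} gives $\bar\psi(y_f,F)\le\delta_0/2$, whereas $\bar\psi(y_f,F_c)\ge\delta_0$. Hence
\begin{equation}\label{gap}
\bar\theta(y_f,F)-\bar\theta(y_f,F_c)\ge\delta_0/2 .
\end{equation}

\subsection{The Case $\alpha>3/2$}

By (i), $b=\sum_k(F+\omega_k)\varphi(\cdot-k)$. Let $y\ge1$ and let $M_2$ be large. Replace the coefficients $F+\omega_k$ with $|k|>M_2y$ by zero. By \eqref{loc}, this changes $\theta$ on $[0,1]\times\{y\}$ by at most $CM_2^{-\kappa}$. Applying \eqref{ibp} to the modified angle gives
\[
\bar\theta(y,F)-\bar\theta(y,F_c)\le CM_2^{-\kappa}+C(M_2y)^{1/2}f .
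\]
Fix $M_2$ so that the first term is at most $\delta_0/4$. Then \eqref{gap} gives $y_f\ge cf^{-2}$, that is, $v(F)\le Cf^{2s}$.

\subsection{The Case $\alpha=3/2$}

Here $s=\frac12$. We show that, uniformly in $F$ near $F_c$,
\begin{equation}\label{logmu}
\mu(y,F)\le C(\log y)^{-1/2}\qquad(y\ge2).
\end{equation}
By Lemma \ref{L3}(a) and the definition of $\tilde\mu_N$,
\begin{equation}\label{mueq}
y\mu_N'=-2sy^{-s}\Big\langle\sin^2\theta_N\sum_kw_k\Big\rangle,\qquad y\tilde\mu_N'=(1-s)(\mu_N-\tilde\mu_N)\le0 .
\end{equation}

Let $y\ge1$, let $N/y$ be large, and suppose first that $\tilde\mu_N(y)\le2\mu_N(y)$. The total weight $\av{\sum_kw_k}$ equals $y^{1/2}\mu_N$. By Lemma \ref{L3}(b), the terms with $|k|>M_3y+1$ carry at most a quarter of it, for a large fixed $M_3$. Apply \eqref{ibp} to $\max(-a,\min(\theta_N,a))$ to get
\[
\Big\langle\mathbf 1_{\{|\theta_N|<a\}}\sum_{|k|\le M_3y+1}w_k\Big\rangle\le Ca\,y^{1/2}.
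\]
For $a=c\mu_N(y)$ with small $c$, this is also at most a quarter of the total. So at least half of the weight lies on $\{|\theta_N|\ge a\}$, and \eqref{mueq} gives $y\mu_N'\le-c\mu_N^3$.

If instead $\tilde\mu_N>2\mu_N$, then $y\tilde\mu_N'\le-\tilde\mu_N/4$. In both cases the bounded function $g=\mu_N+\tilde\mu_N$ satisfies $yg'\le-cg^3$. Thus $g(y)^{-2}\ge c\log y$, which proves \eqref{logmu}.

Now \eqref{gap} and Lemma \ref{L3}(d) give $c\le f\,y_f^{1/2}(\log y_f)^{-1/2}$. In particular $y_f\ge cf^{-2}$, and
\[
v(F)=Cy_f^{-1/2}\le Cf(\log y_f)^{-1/2}\le Cf(\log(1/f))^{-1/2}.
\]

\subsection{The Case $\alpha<3/2$}

Put $\gamma=\frac12-s>0$. Let $y\ge1$, $x\in[0,1]$ and $N\ge Cy^5$. By \eqref{loc}, $\theta_N(x,y)$ is within $Cy^{-\kappa\gamma}$ of a function of $Cy^{1+\gamma}$ variables. Each variable changes this function by at most $Cy^{s-1}$, and the squares of these bounds sum to $Cy^{-\gamma}$. The bounded differences inequality and \eqref{grad} give
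\[
\PP\big(|\theta_N(x,y)-\bar\theta(y)|>Cy^{-c}\big)\le Ce^{-y^c},\qquad V(y)\le Cy^{-c}.
\]

Identity \eqref{mueq} holds for every $s$. Split its sum at $|k|$ of order $y^5$. Use Lemma \ref{L3}(b) for the far terms, and $w_k\le Cy^{s-1}$ for the near terms on the exceptional event. We obtain
\[
-y\mu_N'\le C(\bar\theta^2+y^{-c})\mu_N+Cy^{-2}.
\]
The last term is absorbed by the first, since $\mu_N\ge cy^{-2s}\ge c/y$. Integrating and letting $N\to\infty$,
\begin{equation}\label{ratio}
0\le\log\frac{\mu(y_1,F)}{\mu(y_2,F)}\le C\int_{y_1}^{y_2}\big(\bar\theta(y,F)^2+y^{-c}\big)\frac{dy}y\qquad(1\le y_1\le y_2).
\end{equation}

By \eqref{ode}, $y\bar\theta'=\frac s2\sin2\bar\theta+O(y^{-c})$. At $F_c$ this forces $|\bar\theta(y,F_c)|\le Cy^{-c}$, because otherwise $|\bar\theta|$ would increase past $\frac\pi2-\delta_0$. So \eqref{ratio} shows that $\mu(y,F_c)$ decreases to a limit $\mu_\infty\in(0,c_\alpha]$.

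Fix a small $\beta>0$, and then $y_1$ so large that $|\bar\theta(y,F_c)|<\beta$ for $y\ge y_1$. For small $f$, let $Y$ be the first $y\ge y_1$ with $\bar\theta(y,F)=\beta$. By continuity in $F$, $Y\to\infty$ as $f\to0$.

On $[y_1,Y]$ we have $y(\bar\theta^2)'\ge s\bar\theta^2-Cy^{-c}$ at the force $F$. Hence $\int_{y_1}^Y\bar\theta^2\,dy/y\le C(\beta^2+y_1^{-c})$. By monotonicity such a bound holds for all forces in $[F_c,F]$. From \eqref{ratio} and Lemma \ref{L3}(d), as $f\to0$,
\begin{equation}\label{lin1}
\beta+o(1)=Y^s\int_{F_c}^F\mu(Y,F')\,dF'=fY^s\mu(y_1,F_c)\big(1+O(\beta^2+y_1^{-c})+o(1)\big).
\end{equation}

Above $Y$ the error in \eqref{ode} is $O(Y^{-c})$. So $\bar\theta(\lambda Y,F)\to\arctan(\lambda^s\tan\beta)$ for each $\lambda\ge1$. Lemma \ref{L4} therefore applies with $\xi=\lambda_0Y$, where $\lambda_0$ depends on $\beta$ but not on $f$. Use \eqref{vrate} at $y=\lambda Y$, and let $f\to0$ and then $\lambda\to\infty$. This gives $c_\alpha v(F)Y^s\to\tan\beta$.

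Combining this with \eqref{lin1}, every limit point of $v(F)/f$ equals
\[
c_\alpha^{-1}\mu(y_1,F_c)\big(1+O(\beta^2+y_1^{-c})\big).
\]
Let $y_1\to\infty$ and then $\beta\to0$. Reflection does not change $\mu_\infty$, so $v'(F_c)=\mu_\infty/c_\alpha\in(0,1]$. This completes the proof of Theorem \ref{T2}.\qed

\section{Application to Data Assimilation}\label{s6}

Fix $F\ne F_c$ and write $v=v(F)$. Let the signal solve \eqref{het}, with an initial density $p_0$ that does not depend on $\omega$ or $\e$. Let $h$ be bounded and continuous, and let $\sigma$ be a bounded stationary field. The observation is
\[
dY_t=H^\e(t,X_t^\e)\,dt+dW_t,\qquad H^\e(t,x)=h(x-\e^{1-\alpha}vt)+\sigma(x/\e),
\]
where $W$ is an independent Brownian motion. Thus the sensor has a part that travels with the mean flow and an oscillating part, as in \cite{LDY}. The \textbf{nonlocal Zakai equation} is
\begin{equation}\label{zak}
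dp^\e=\big(-\Lambda p^\e-\e^{1-\alpha}\partial_x(b(x/\e)p^\e)\big)\,dt+H^\e p^\e\,dY_t,\qquad p^\e(0)=p_0 .
\end{equation}
Its \textbf{effective equation} is
\begin{equation}\label{zak0}
dp=-\Lambda p\,dt+\big(h+\av{\sigma m}\big)p\,dY_t,\qquad p(0)=p_0 .
\end{equation}
In both cases we mean the solution given by the Kallianpur--Striebel formula \cite{BC}. Let $\mathbf E_Y$ be the expectation under the reference measure, for which $Y$ is a Brownian motion independent of the signal and the medium.

\begin{theorem}\label{T3}
Let $1<\alpha<2$ and $F\ne F_c$, and assume (i)--(iii). For every $t>0$ and every bounded continuous $\zeta$,
\[
\lim_{\e\to0}\E\,\mathbf E_Y\Big|\int\zeta(x-\e^{1-\alpha}vt)\,p^\e(t,x)\,dx-\int\zeta(x)\,p(t,x)\,dx\Big|^2=0 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal T_t$ be the semigroup of the environment process, and put $\sigma_0=\sigma-\av{\sigma m}$. We first show, by the argument of the classical zero-two law, that $\mathcal T_t\sigma_0\to0$ in $L^2(\mathbb Q)$.

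Put $\mathcal A=\int_1^2\mathcal T_t\,dt$. The heat kernel bounds of \cite{BJ} give $\mathcal T_1=c\mathcal A+(1-c)\mathcal B$, where $\mathcal B$ is a Markov operator that preserves $\mathbb Q$ and commutes with $\mathcal A$. The operator $\mathcal A^k$ averages $\mathcal T_t$ against a $k$-fold convolution of a uniform density. The $L^1$ distance between this convolution and any fixed translate of it tends to zero. So the mean ergodic theorem gives $\mathcal A^k\sigma_0\to0$. The binomial expansion of $\mathcal T_1^n$ then gives $\mathcal T_t\sigma_0\to0$.

Let $|a_r|\le1$ be a process that is independent of $X^\e$ given $\omega$. The Markov property gives
\begin{equation}\label{mix}
\E\,\mathbf E\Big|\int_0^ta_r\sigma_0(X^\e_r/\e)\,dr\Big|^2\le C\iint_{0<r<r'<t}\E\,\mathbf E\big|(\mathcal T_{(r'-r)/\e^\alpha}\sigma_0)(X_r^\e/\e)\big|\,dr\,dr'.
\end{equation}
The initial law of the environment converges in total variation to $dx\,d\PP$, which is absolutely continuous with respect to $\mathbb Q$. Hence the right side of \eqref{mix} tends to zero.

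Put $Z_r^\e=X_r^\e-\e^{1-\alpha}vr$ and $Z_r^0=X_0^\e+L^\e_r$. Put $H_r^\e=H^\e(r,X_r^\e)$ and $H^0_r=h(Z_r^0)+\av{\sigma m}$. Mark an independent copy in the same medium by a hat. By the Kallianpur--Striebel formula, the expectation in the theorem equals $I_{\e\e}-2I_{\e0}+I_{00}$, where
\[
I_{ij}=\E\,\mathbf E\Big[\zeta(Z_t^i)\zeta(\hat Z_t^j)\exp\int_0^tH_r^i\hat H_r^j\,dr\Big].
\]
Theorem \ref{T1}(b) gives $\sup_{r\le t}|Z_r^\e-Z_r^0|\to0$ in probability, and the law of $Z^0$ does not depend on $\e$. Apply \eqref{mix} to each copy in turn. It shows that each exponent differs from $\int_0^tH_r^0\hat H^0_r\,dr$ by a term that tends to zero in probability. All integrands are bounded, so $I_{\e\e}$ and $I_{\e0}$ converge to $I_{00}$.
\end{proof}

\appendix

\section*{Appendix A: Proof of Lemma \ref{L1}}

By scaling take $y=1$. We may assume $0<r_1\le1/20$ and $20\le r_2<\infty$. Larger $r_1$ or smaller $r_2$ make the claim trivial, and the endpoint cases follow by taking limits.

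Put $w=(\theta-\tilde\theta)_+\le\pi$. By \eqref{lin} and Kato's inequality, $\dv(\nabla w-\frac syBw)\ge0$ in the sense of distributions. Let $\zeta\ge0$ be Lipschitz and compactly supported in $\HH$, with $\Delta\zeta$ a measure. Since $w$ is continuous, mollifying $\zeta$ gives
\begin{equation}\label{kato}
\int w\,\mathcal N\zeta\ge0,\qquad\mathcal N\zeta:=\Delta\zeta+\frac sy|\nabla\zeta| .
\end{equation}
We construct $\zeta$ as the minimum of two functions.

Write $x+iy=e^{t+i\phi}$. Define $g\in C^2(0,\pi)$ by $g(0)=0$, $g(\pi-\phi)=g(\phi)$ and
\[
g'(\phi)=(\pi/2-\phi)\cot^s(\phi/2)\qquad(0<\phi\le\pi/2).
\]
On $(0,\pi/2]$ we have $g''+s|g'|/\sin\phi=-\cot^s(\phi/2)$. Because $s<1$, we have $0<g\le C\sin^{1-s}\phi$.

Let $\beta(t)=e^{-\kappa\sqrt{1+t^2}}\beta_0(t)$. Here $0\le\beta_0\le1$ is a smooth cutoff with uniformly bounded first and second derivatives. It is supported in $[\log r_1,\log r_2]$, and equals $1$ there except on the union $E$ of the two end intervals of length one. For $\zeta_0=\beta(t)g(\phi)$ and small $\kappa$,
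\begin{equation}\label{z0}
e^{2t}\mathcal N\zeta_0\le\frac{-c\beta+C|\beta'|+C|\beta''|}{\sin^s\phi}\le\frac{-c\beta/2+Ce^{-\kappa|t|}\mathbf 1_E(t)}{\sin^s\phi}.
\end{equation}

Next let $\zeta_1=A(y^{1-s}-y_0^{1-s})$, so that $\mathcal N\zeta_1=0$. Choose $A=A(\alpha)$ so that $\zeta_1>\zeta_0$ on $Q'=[-2,2]\times[\frac14,4]$ for all $y_0\le\frac18$. Take
\[
\zeta=\min(\zeta_0,(\zeta_1)_+)=\min(\zeta_0,\zeta_1)+(\zeta_1)_- .
\]
It is supported in $\{y\ge y_0,\ r_1\le|(x,y)|\le r_2\}$. Kato's inequality for the minimum gives, as measures,
\[
\mathcal N\zeta\le\mathbf 1_{\{\zeta_0<\zeta_1\}}\mathcal N\zeta_0+Ay_0^{-s}\mathbf 1_{\{r_1\le|(x,y)|\le r_2\}}\,dx\,\delta_{y_0}(dy).
\]
Insert this and \eqref{z0} into \eqref{kato}. Since $dx\,dy=e^{2t}dt\,d\phi$ and $\sin^{-s}\phi$ is integrable,
\[
c\int_{Q'}w\le Ay_0^{-s}\int_{r_1\le|(x,y_0)|\le r_2}w(x,y_0)\,dx+Cr_1^\kappa+Cr_2^{-\kappa}.
\]
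The local maximum principle for subsolutions \cite{GT} gives $\sup_{Q(0,1)}w\le C\int_{Q'}w$, which finishes the proof.\qed

\section*{Appendix B: Proof of Lemma \ref{L2}}

Suppose the lemma fails. Then there are positive solutions $w_n$ with $w_n(0,1)=1$ and $w_n(0,2)<2^{s-1-\eta}$, whose coefficients $B_n$ tend to $(0,1)$ locally uniformly. By \eqref{har}, a subsequence converges locally uniformly to a positive solution $w$ of $\Delta w=\partial_y(sw/y)$ in $\HH$.

Put $\lambda=1-s/2>\frac12$. The function $G=y^{-s/2}w$ satisfies $y^2\Delta G=\lambda(\lambda-1)G$. Every positive solution of this equation on the hyperbolic plane has the form
\[
G=ay^\lambda+\int_\R\Big(\frac y{(x-t)^2+y^2}\Big)^\lambda\,\varrho(dt),
\]
with $a\ge0$ and a nonnegative measure $\varrho$; see \cite{Su}. Therefore
\[
y^{1-s}w(0,y)=ay^{2-s}+\int_\R\Big(\frac{y^2}{t^2+y^2}\Big)^\lambda\varrho(dt)
\]
is nondecreasing in $y$. So $w(0,2)\ge2^{s-1}$, a contradiction.\qed

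\end{document}
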